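\documentclass[12pt, a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\PPJ{\mathsf{PPJ}}
\newcommand\ax[1]{\mathsf{(#1)}}
\newcommand\cost{\operatorname{cost}}
\newcommand\val{\operatorname{val}}
\newcommand\Real{\mathbb{R}}
\newcommand\Ev{\mathcal{B}}
\newcommand\fm[1]{\langle #1\rangle}

\title{The Cost of the Archimedean Rule in\\ Probabilistic Justification Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic justification logic has an infinitary rule, which infers $A \to P_{\geq s}B$ from the premises $A \to P_{\geq s-1/k}B$. Fix $A$, $B$ and $s$, and suppose that every premise can be derived without this rule. We show that the number of steps needed for the $k$-th premise is $O(1)$, or $\Theta(\log k)$, or $\Theta(k^{1/T})$ for a positive fusible number $T$, and that each of these rates occurs. Hence the largest exponent is $2$, and the exponents, in decreasing order, have order type $\varepsilon_0$.
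\end{abstract}

\section{Introduction}

In the probabilistic logics of Ognjanovi\'c, Ra\v{s}kovi\'c and Markovi\'c~\cite{orm}, the formula $P_{\geq s}B$ says that the probability of $B$ is not below $s$. These logics are axiomatized by a few schemata with linear side conditions, together with the Archimedean rule $\ax{ST}$. The rule infers $A \to P_{\geq s}B$ from the infinitely many premises $A \to P_{\geq s-1/k}B$.

Justification logic, which goes back to Artemov~\cite{art}, records derivations by finite terms. The logic $\PPJ$ of Kokkinis, Ognjanovi\'c and Studer~\cite{kos} combines the two formalisms, and Kokkinis~\cite{kok17,kok18} showed that its satisfiability problem is $\mathsf{PSPACE}$-complete. In the version of~\cite{kok17} every constant justifies every axiom. So a term records the shape of a derivation and forgets the rational numbers in it, and one term could serve for all the premises of $\ax{ST}$. This suggests a question. \emph{How fast does the smallest justification of the $k$-th premise grow with $k$?}

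The answer involves the \emph{fusible numbers} of Erickson, Nivasch and Xu~\cite{enx}. They form the least set that contains $0$ and contains $(a+b+1)/2$ whenever it contains $a$ and $b$ with $|a-b|<1$. This is the time at which a fuse of unit length burns out if its ends are lit at times $a$ and $b$. Assume that all the premises are derivable without $\ax{ST}$, and count the steps of a derivation, not its symbols. We prove that the possible rates of growth are exactly
\[
O(1), \qquad \Theta(\log k), \qquad \Theta(k^{1/T}) \quad\text{with $T>0$ fusible.}
\]
The first rate occurs exactly when the conclusion is also derivable without $\ax{ST}$. The others occur already for formulas without justification terms or nested probabilities. The number $T$ comes from a procedure that treats each equation of finite additivity as a fuse.

The closest earlier work asks whether infinitely many premises or schemata are needed at all. Heifetz and Mongin~\cite{hm} give a finitary system for a similar language, using a rule about arbitrarily long lists of formulas. Zhou~\cite{zhou} shows that the Archimedean rule of a related system is essentially finitary. Comparative probability~\cite{iimm} and the logic of strict majority~\cite{mp} are not finitely axiomatizable. Hrube\v{s}~\cite{hru} proves lower bounds on the number of steps in modal calculi, for formulas of growing length. Here the formula is fixed except for one number, and we know of no earlier result on the rates of growth in this setting. Our description of the bounded case is an analogue of Kreisel's conjecture, which Parikh~\cite{par} proved for a version of Peano arithmetic.

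\section{Finite Derivations and their Justifications}

We use $\PPJ$ as presented in~\cite{kok17}. Terms and formulas are given by
\[
t ::= c \mid x \mid (t\cdot t) \mid {!t}, \qquad\qquad
C ::= p \mid \lnot C \mid C\land C \mid t:C \mid P_{\geq r}C,
\]
where $r\in\mathbb{Q}\cap[0,1]$. We write $C\lor C'$ for $\lnot(\lnot C\land\lnot C')$ and define $\to$, $\bot$ and $\top$ as usual. The formulas $P_{<r}C$, $P_{\leq r}C$, $P_{>r}C$ and $P_{=r}C$ stand for $\lnot P_{\geq r}C$, $P_{\geq 1-r}\lnot C$, $\lnot P_{\leq r}C$ and $P_{\geq r}C\land P_{\leq r}C$. For $r>1$ we let $P_{\geq r}C$ stand for $\bot$. Every formula is a Boolean combination of its \emph{primes}, which have the form $p$, $t:C$ or $P_{\geq r}C$. Table~\ref{tab:ax} lists the axioms and the finitary rules.

\begin{table}[ht]
\centering
\renewcommand*{\arraystretch}{1.2}
\begin{tabular}{|c l|}
\hline
$\ax{P}$ & a finite complete set of classical propositional schemata\\
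$\ax{J}$ & $u:(C\to C')\to(v:C\to u\cdot v:C')$\\
$\ax{PI}$ & $P_{\geq 0}C$\\
$\ax{WE}$ & $P_{\leq r}C\to P_{<q}C$ \quad ($q>r$)\\
$\ax{LE}$ & $P_{<r}C\to P_{\leq r}C$\\
$\ax{DIS}$ & $P_{\geq r}C\land P_{\geq q}C'\land P_{\geq 1}\lnot(C\land C')\to P_{\geq\min(1,r+q)}(C\lor C')$\\
$\ax{UN}$ & $P_{\leq r}C\land P_{<q}C'\to P_{<r+q}(C\lor C')$ \quad ($r+q\leq 1$)\\
\hline
$\ax{AN!}$ & infer ${!^n c}:\cdots:{!c}:c:C$ for any constant $c$ and axiom $C$\\
$\ax{MP}$ & from $C$ and $C\to C'$ infer $C'$\\
$\ax{CE}$ & from $C$ infer $P_{\geq 1}C$\\
\hline
\end{tabular}
\caption{\label{tab:ax}The Logic $\PPJ$ without the Rule $\ax{ST}$}
\end{table}

\begin{definition}[Cost]
A \emph{derivation} is a finite tree, without assumptions, that is built according to Table~\ref{tab:ax}. We write $\cost(C)$ for the least number of nodes in a derivation of $C$, and put $\cost(C)=\infty$ if there is none.
\end{definition}

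The words ``derivable'' and ``consistent'' always refer to these derivations. To record a derivation by a term, use $!^n c$ at the leaves, application for $\ax{MP}$, and one new unary operator for $\ax{CE}$. If $!^n c$ counts as one symbol, then $\cost(C)$ is the size of the smallest term that records a derivation of $C$.

Suppose that $C$ follows from $C_1,\dots,C_n$ by a substitution instance of a propositionally valid inference of bounded size. Then $\cost(C)\leq\sum_i\cost(C_i)+O(1)$, however long the substituted formulas are. We call this a \emph{bounded inference}.

\begin{theorem}\label{thm:basic}
Fix formulas $C,C',C''$. The following formulas have cost $O(1)$, uniformly in the rationals $r,q\geq 0$.
\begin{enumerate}[label=(\arabic*)]
\item $P_{\geq r}C\to P_{\geq q}C$, if $q\leq r$.
\item $P_{\geq r}C\to P_{\geq r}C'$, if $C\to C'$ is derivable.
\item $P_{\geq r}C\land P_{\geq q}C'\to P_{\geq r+q}C''$ and $P_{<r}C\land P_{<q}C'\to P_{<r+q}C''$, if $\lnot(C\land C')$ and $C''\leftrightarrow C\lor C'$ are derivable.
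\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $r,q\leq 1$. For (1) use $\ax{LE}$ and $\ax{WE}$.

For (2), $\ax{DIS}$, $\ax{PI}$ and $\ax{CE}$ lead from $P_{\geq r}C$ to $P_{\geq r}(C\lor\bot)$, which is the formula $P_{\leq 1-r}(\lnot C\land\lnot\bot)$. Together with $P_{<r}C'$ it gives $P_{<1}((\lnot C\land\lnot\bot)\lor C')$ by $\ax{UN}$, and this is refuted by $\ax{CE}$.

If $r+q\leq 1$, then (3) follows from (2) by $\ax{DIS}$ and $\ax{CE}$, respectively by $\ax{LE}$ and $\ax{UN}$. Let $r+q>1$. The second formula is then trivial. For the first, (2) leads from $P_{\geq q}C'$ to $P_{\leq 1-q}C$, and $\ax{WE}$ gives $P_{<r}C$.
\end{proof}

We also need Hoffman's theorem on linear systems~\cite{hof}.

\begin{theorem}\label{thm:hoffman}
For every solvable finite system of linear equations and weak inequalities there is a constant $H$ such that a point which violates each constraint by at most $\delta$ is within distance $H\delta$ of a solution.
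\end{theorem}

\section{The Burning Procedure}

Fix formulas $A,B$ and a rational $s\in(0,1]$. All implicit constants may depend on them. For integers $k\geq 1/s$ let $\Pi_k$ be the premise $A\to P_{\geq s-1/k}B$.

\textbf{Events.}
Let $B_1,\dots,B_n$ consist of $B$ and all $C$ such that some $P_{\geq r}C$ is a prime of $A$. Let $\Omega$ be the set of consistent conjunctions $\pm B_1\land\dots\land\pm B_n$. Its subsets are called \emph{events}, and $\Ev$ is the set of events. Inside a formula an event stands for the disjunction of its elements. For each $\omega\in\Omega$ choose a maximal consistent set $\Gamma_\omega\ni\omega$, and for every formula $C$ put $[C]=\{\omega\mid C\in\Gamma_\omega\}$. This map respects the Boolean connectives and sends derivable formulas to $\Omega$. Each $B_i\leftrightarrow[B_i]$ is derivable, so by Theorem~\ref{thm:basic}(2) we can exchange $P_{\geq r}B_i$ and $P_{\geq r}[B_i]$ at cost $O(1)$.

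\textbf{Cases.}
A \emph{case} is a conjunction $D$ that consists of $P_{<s}B$ and of one literal for each prime of $A$, chosen so that these literals make $A$ true. We associate with $D$ a linear system in the variables $x_E$, $E\in\Ev$. Its \emph{bounds} are
\begin{itemize}
\item $0\leq x_E\leq 1$ for all $E$, together with $x_\emptyset\leq 0$ and $x_\Omega\geq 1$;
\item $x_{[C]}\geq r$ for each conjunct $P_{\geq r}C$, and $x_{[C]}\leq r$ for each conjunct $P_{<r}C$.
\end{itemize}
It also has the \emph{equation} $x_E+x_F=x_{E\cup F}$ for each pair $e=(E,F)$ of disjoint events. We call $D$ \emph{feasible} if this system is solvable.

\begin{definition}[Burning Procedure]
Let $D$ be feasible. At time $0$ every equation is a fuse of length $1$. Let $S_t\subseteq\Real^\Ev$ be the polytope defined by the bounds and by the equations that are \emph{alive}, that is, have positive length, at time $t$. A live equation $(E,F)$ burns at speed $0$, $1$ or $2$, namely the dimension of the projection of $S_t$ to $(x_E,x_F)$. We let $T(D)$ be the first time at which $S_t$ contains a point with $x_{[B]}<s$.
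\end{definition}

Here and below, a time that never comes is $\infty$. Informally, if we can afford $N$ steps, then time $t$ stands for precision $N^{-t}$. Using an equation takes an axiom for each grid cell in which $(x_E,x_F)$ may lie, and the equation burns out when there are $N$ such cells.

The polytopes $S_t$ increase with $t$. Let $\tau_1<\dots<\tau_J$ be the times at which some equation burns out, and let $\tau_0=0$. The polytope changes only at these times. For an equation $e$, let $t_e$ be the time at which it burns out. Let $a_e$ and $b_e$ be the first times at which its projection has dimension at least $1$ and at least $2$. Then $t_e=\infty$ iff $a_e=\infty$, and otherwise
\begin{equation}\label{eq:fuse}
(t_e-a_e)+(t_e-b_e)_+=1, \qquad\text{where } y_+=\max(y,0).
\end{equation}
The \emph{release time} $\rho(E)$ is the first time at which $x_E$ is not constant on $S_t$. Thus $a_e=\min(\rho(E),\rho(F))$ for $e=(E,F)$. If $\rho(E)>0$, we write $c_E$ for the value of $x_E$ on $S_0$, which is rational. We call $E$ \emph{rigid} if $\rho(E)=\infty$. An equation with $t_e=\infty$ involves only rigid events.

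\begin{theorem}\label{thm:fusible}
If $D$ is feasible, then $T(D)$ is fusible or $\infty$.
\end{theorem}

\begin{proof}
We show by induction that each $\tau_j$ is fusible. Let $\tau_j=t_e$. Then $a_e$ is an earlier $\tau_i$. If $b_e<t_e$, the same holds for $b_e$, and \eqref{eq:fuse} gives $t_e=(a_e+b_e+1)/2$ with $b_e-a_e<1$. Otherwise $t_e=a_e+1$, which arises from $a_e$ by applying $y\mapsto(y+y+1)/2$ twice.
\end{proof}

The linear system ignores the strictness of inequalities. We restore it with signs. Three signs from $\{-1,0,1\}$ are \emph{balanced} if they are all $0$ or include both $1$ and $-1$.

\begin{definition}[Signing]
A \emph{signing} of a feasible case $D$ is a map $\sigma$ from the rigid events to $\{-1,0,1\}$ with the following properties.
\begin{enumerate}[label=(\arabic*)]
\item If $e=(E,F)$ and $t_e=\infty$, then $\sigma(E),\sigma(F),-\sigma(E\cup F)$ are balanced.
\item We have $\sigma(\emptyset)=\sigma(\Omega)=0$. For all small $\eta>0$ the numbers $c_E+\eta\sigma(E)$ lie in $[0,1]$ and, read as probabilities, satisfy every conjunct $P_{\geq r}C$ or $P_{<r}C$ of $D$ for which $[C]$ is rigid.
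\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:signing}
Every consistent case is feasible and has a signing.
\end{theorem}

\begin{proof}
Let $\Gamma\ni D$ be maximal consistent and put $\gamma_E=\sup\{r\mid P_{\geq r}E\in\Gamma\}$. By Theorem~\ref{thm:basic}, $\ax{PI}$ and $\ax{CE}$, the vector $\gamma$ satisfies all the equations and bounds. So $D$ is feasible, and $\gamma_E=c_E$ for rigid $E$.

Whenever $\gamma_E$ is rational, let $\sigma(E)$ be $-1$ if $P_{<\gamma_E}E\in\Gamma$, let it be $1$ if $P_{>\gamma_E}E\in\Gamma$, and let it be $0$ otherwise. This is well defined by $\ax{LE}$, and complementary events have opposite signs. Property (2) follows from $D\in\Gamma$, $\ax{PI}$ and $\ax{CE}$.

For (1), let $E_1,E_2,E_3$ be $E$, $F$ and the complement of $E\cup F$, in any order. If $\sigma(E_1),\sigma(E_2)\geq 0$, then $\sigma(E_1\cup E_2)\geq 0$ by Theorem~\ref{thm:basic}(3), so $\sigma(E_3)\leq 0$. If $\sigma(E_1)\leq 0$ and $\sigma(E_2)=-1$, then $\sigma(E_1\cup E_2)=-1$ by $\ax{UN}$, so $\sigma(E_3)=1$. Hence the signs are balanced.
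\end{proof}

\section{The Lower Bound}

We construct a random truth assignment that is likely to falsify $\Pi_k$ but unlikely to falsify any given axiom.

\begin{theorem}\label{thm:lower}
Let $D$ be a feasible case that has a signing and whose non-probabilistic conjuncts are jointly consistent. Put $T=T(D)$ and let $k$ be large. If $T=0$, then $\Pi_k$ is not derivable. Otherwise every derivation of $\Pi_k$ contains $\Omega(k^{1/T})$ distinct probabilistic axioms if $T<\infty$, and $\Omega(\log k)$ of them if $T=\infty$.
\end{theorem}

\begin{proof}
Let $\Gamma$ be a maximal consistent set that contains the non-probabilistic conjuncts. A vector $\nu\in[0,1]^\Ev$ with $\nu_\emptyset=0$ and $\nu_\Omega=1$ defines a truth assignment: $P_{\geq r}C$ is true iff $\nu_{[C]}\geq r$, and any other prime is true iff it is in $\Gamma$.

\textbf{Tests.}
A \emph{test} is a tuple $(E,F,r,q)$ of two disjoint events and two numbers. The vector $\nu$ \emph{fails} it if the numbers
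\begin{equation}\label{eq:test}
\nu_E-r,\qquad \nu_F-q,\qquad r+q-\nu_{E\cup F}
\end{equation}
are all $\geq 0$ or all $\leq 0$, and are not all $0$. In that event each of them has absolute value at most $|\nu_E+\nu_F-\nu_{E\cup F}|$.

Consider an axiom as written in Table~\ref{tab:ax}, with $X=[C]$ and $Y=[C']$. If $\nu$ falsifies $\ax{WE}$ or $\ax{LE}$, it fails $(X,\Omega\setminus X,r,1-r)$. If it falsifies $\ax{UN}$ or $\ax{DIS}$, it fails one of
\[
(X\cap Y,\ \Omega\setminus(X\cap Y),\ 0,\ 1),\qquad (X\setminus Y,\ X\cap Y,\ r,\ 0),\qquad (X\setminus Y,\ Y,\ r,\ q).
\]
Indeed, for $\ax{UN}$, passing the second test gives $\nu_{X\setminus Y}\leq r$, and then the third is failed. For $\ax{DIS}$, passing the first gives $\nu_{X\cap Y}=0$, passing the second then gives $\nu_{X\setminus Y}\geq r$, and again the third is failed.

Instances of $\ax{P}$, $\ax{PI}$, $\ax{J}$ and $\ax{AN!}$ are always true. So is $P_{\geq 1}C$ for derivable $C$, and $\ax{MP}$ preserves truth. Hence a derivation with $n$ distinct probabilistic axioms yields at most $3n$ tests such that every $\nu$ which falsifies its conclusion fails one of them.

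\textbf{A Random Vector.}
Let $N$ be a large integer. Independently choose $y^j$ uniformly in $S_{\tau_j}$, for $0\leq j\leq J$, and $i$ uniformly in $\{1,\dots,N\}$. Put
\[
w_j=N^{-\tau_j}\ \ (j\geq 1),\qquad w_0=1-\sum_{j\geq 1}w_j\geq\tfrac12,\qquad x=\sum_{j}w_jy^j,\qquad \eta=4^{-i}N^{-\tau_J-1}.
\]
Let $\nu_E=c_E+\eta\sigma(E)$ if $E$ is rigid, and $\nu_E=x_E$ otherwise. The point $x$ satisfies the bounds, and $x_E$ has a continuous distribution when $E$ is not rigid. So $\nu$ almost surely makes $D$ true, and with it $A$.

We claim that each test $(E,F,r,q)$ is failed with probability $O(1/N)$, uniformly in $r$ and $q$. Let $e=(E,F)$.

Suppose that $t_e=\infty$. The numbers \eqref{eq:test} have the form $\eta\sigma_l-u_l$ for $l=1,2,3$, where the $\sigma_l$ are balanced and the $u_l$ are constants with sum $0$. If all $\sigma_l$ vanish, the test is passed. Otherwise put $U=\max|u_l|$. If $U<\eta$, two of the numbers have opposite signs and the test is passed. If it is failed, each number has absolute value at most $\eta$, so $U\leq 2\eta$. At most one value of $i$ gives $\eta\leq U\leq 2\eta$.

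Suppose that $t_e<\infty$. The point $y^j$ satisfies $e$ when $\tau_j<t_e$, so $\nu$ violates $e$ by $O(N^{-t_e})$. Failure therefore puts $(x_E,x_F)$ in a fixed square of side $O(N^{-t_e})$. Let $a_e=\tau_j$. We use the fact that an affine image of the uniform distribution on a polytope has bounded density on its affine hull.
\begin{itemize}
\item If $b_e\geq t_e$, condition on everything but $y^j$. The probability is $O(N^{a_e-t_e})$.
\item If $b_e=a_e$, the same conditioning gives $O(N^{2(a_e-t_e)})$.
\item If $a_e<b_e=\tau_{j'}<t_e$, take a non-zero linear form in $(x_E,x_F)$ that is constant on $S_{\tau_j}$. Its value at $x$ does not depend on $y^j$. By the randomness of $y^{j'}$, this value lies in the required interval with probability $O(N^{b_e-t_e})$. Conditioning on everything but $y^j$ gives a further factor $O(N^{a_e-t_e})$.
\end{itemize}
By \eqref{eq:fuse} each of these bounds is $O(1/N)$, which proves the claim.

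\textbf{Choosing $N$.}
If $\nu_{[B]}<s-1/k$ with probability at least $1/2$, it follows that every derivation of $\Pi_k$ has $\Omega(N)$ distinct probabilistic axioms.

Let $T=\tau_j<\infty$. All $y^l_{[B]}$ are at most $s$, and $y^j_{[B]}<s$ almost surely. So there is a constant $c>0$ such that $\nu_{[B]}<s-cN^{-T}$ with probability at least $1/2$. (If $[B]$ is rigid, then $T=0$ and $\eta$ is negligible.) For $T>0$ take $N=\lfloor(ck)^{1/T}\rfloor$. For $T=0$ and $k\geq 1/c$ every large $N$ works, so no derivation exists.

If $T=\infty$, then $[B]$ is rigid, $c_{[B]}=s$ and $\sigma([B])=-1$. Take $N=\lfloor\frac14\log_2k\rfloor$, so that $\eta>1/k$ for large $k$.
\end{proof}

\section{The Upper Bound}

Fix a feasible case $D$. Our derivations reason about the binary digits of the probabilities, one position at a time.

\textbf{Cells.}
At \emph{level} $j\geq 0$ we use the mesh $\delta_j=2^{1-j}$ and the grid $G_j=\delta_j\mathbb{Z}\cap[0,2)$. A \emph{node} of level $j$ over $\mathcal{X}\subseteq\Ev$ is a point $g\in G_j^{\mathcal X}$, taken together with its level. Its \emph{children} are the nodes $g+\delta_{j+1}d$ of level $j+1$, where $d\in\{0,1\}^{\mathcal X}$ is the vector of \emph{last digits}. Put
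\[
\mathrm{cell}(g)=\bigwedge_{E\in\mathcal X}\big(P_{\geq g_E}E\land P_{<g_E+\delta_j}E\big).
\]
The cell of the root has cost $O(1)$. Each choice of truth values for the \emph{splitting formulas} $P_{\geq g_E+\delta_{j+1}}E$ selects a child. The cell of that child follows propositionally from this choice and $\mathrm{cell}(g)$.

The \emph{rounded forms} of $x_E\geq r$, of $x_E\leq r$ and of the equation $(E,F)$ are
\[
g_E>r-\delta_j,\qquad g_E\leq r,\qquad g_{E\cup F}-g_E-g_F\in\{0,\delta_j\}.
\]
A node is \emph{admissible} if it satisfies the rounded forms of all the bounds and equations whose events lie in $\mathcal X$. If $g$ is not admissible, then $D\to\lnot\mathrm{cell}(g)$ has cost $O(1)$ by Theorem~\ref{thm:basic}. (For the bound $x_\emptyset\leq 0$, apply part (3) to $\emptyset$ and $\Omega$.)

\textbf{Conditions.}
A \emph{condition} $\varphi$ is a set of nodes of one level $\ell$ over at most three events. For a node $g$ over these events we define a formula $\fm{\varphi}_g$. If $g$ has level at least $\ell$, it is $\top$ or $\bot$, according to whether the ancestor of $g$ at level $\ell$ lies in $\varphi$. In the first case we say that $g$ \emph{satisfies} $\varphi$. If $g$ has smaller level and no descendant in $\varphi$, the formula is $\bot$. Otherwise it is the case distinction on the splitting formulas whose branches are the formulas $\fm{\varphi}_{g'}$ of the children $g'$.

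We write $\fm{\varphi}$ for the formula at the root. We call $g$ \emph{compatible} with $\varphi$ if $\fm{\varphi}_g$ is not the formula $\bot$. These notions apply to nodes over more events by projection, and $\fm{\cdot}_g$ extends to Boolean combinations of conditions by commuting with the connectives.

\begin{theorem}\label{thm:tree}
Let $|\mathcal X|\leq 3$. Let $\varphi_1,\dots,\varphi_q$ be boundedly many conditions, and let $\psi$ be a Boolean combination of conditions of bounded size, where all the conditions have level at most $\ell$ and are over subsets of $\mathcal X$. Suppose that every admissible node of level $\ell$ over $\mathcal X$ that satisfies all $\varphi_i$ also satisfies $\psi$. Then $D\land\bigwedge_i\fm{\varphi_i}\to\fm{\psi}$ has cost $O(1+n)$, where $n$ counts the admissible nodes of level at most $\ell$ over $\mathcal X$ that are compatible with every $\varphi_i$.
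\end{theorem}

\begin{proof}
We derive $D\land\mathrm{cell}(g)\land\bigwedge_i\fm{\varphi_i}_g\to\fm{\psi}_g$ recursively, starting from the root. This has cost $O(1)$ if $g$ is inadmissible or is incompatible with some $\varphi_i$. At any other node of level $\ell$, the formula $\fm{\psi}_g$ is a true combination of constants. At the remaining nodes, the implication follows from those of the at most eight children by a bounded inference.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $T=T(D)>0$. Then $D\to P_{\geq s-1/k}B$ has cost $O(k^{1/T})$ if $T<\infty$, and cost $O(\log k)$ if $T=\infty$.
\end{theorem}

\begin{proof}
Let $\Sigma_t$ consist of the equations alive at time $t$ and the bounds on the events $E$ with $\rho(E)>t$. We first observe that
\begin{equation}\label{eq:hull}
\text{every solution of $\Sigma_t$ lies in the affine hull of $S_t$.}
\end{equation}
Indeed, at a relative interior point $x^\circ$ of $S_t$ all the omitted bounds are strict. So if $x$ solves $\Sigma_t$, then $x^\circ+\epsilon(x-x^\circ)\in S_t$ for small $\epsilon>0$.

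\textbf{Infinite $T$.}
The system $\Sigma_{\tau_J}$ involves only rigid events, and by \eqref{eq:hull} its only solution on them is $(c_E)$. Let $W_\ell$ be the set of nodes of level $\ell$ over the rigid events that satisfy its rounded form. By Theorem~\ref{thm:hoffman} these nodes are within $O(\delta_\ell)$ of $(c_E)$, so there are boundedly many. Put $I_\ell=\bigvee_{g\in W_\ell}\mathrm{cell}(g)$. Then $I_0$ and each $D\land I_\ell\to I_{\ell+1}$ have cost $O(1)$. Since $c_{[B]}=s$, we obtain $P_{\geq s-1/k}B$ after $O(\log k)$ levels.

\textbf{The Invariant for Finite $T$.}
Let $m$ be a positive integer such that all $m\tau_j$ are integers. Level $\ell$ will correspond to time $\ell/m$. We fix a list of rational affine functions, called \emph{gauges}. Each gauge $\lambda$ has a \emph{lifetime} $u_\lambda$ and vanishes on $S_t$ for $t<u_\lambda$. The gauges are:
\begin{itemize}
\item for each event $E$, the function $x_E-c_E$, with lifetime $\rho(E)$ (take $c_E=0$ if $\rho(E)=0$);
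\item for each $e=(E,F)$, the function $x_{E\cup F}-x_E-x_F$, with lifetime $t_e$;
\item for each $e=(E,F)$, a non-constant affine function of the pair $(x_E,x_F)$ that vanishes on $S_t$ for $t<b_e$, with lifetime $\min(b_e,t_e)$.
\end{itemize}
Put $\ell_\lambda=\min(\ell,mu_\lambda)$. The \emph{record} of a node $g\in G_\ell^\Ev$ is the vector $z$ in which $z_\lambda$ is the value of $\lambda$ at the ancestor of $g$ of level $\ell_\lambda$. Let $H$ be a sufficiently large constant, independent of $m$. Let $Z_\ell$ be the set of records of level $\ell$ such that $|z_\lambda|\leq H\delta_{\ell_\lambda}$ for all $\lambda$. The numbers $z_\lambda/\delta_{\ell_\lambda}$ have bounded denominators, so $Z_\ell$ has bounded size. Put
\[
I_\ell=\bigvee_{z\in Z_\ell}\ \bigwedge_\lambda\fm{\lambda=z_\lambda},
\]
where $\lambda=z_\lambda$ is read as a condition of level $\ell_\lambda$ over the events of $\lambda$. The formula $I_0$ has cost $O(1)$.

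\textbf{One Step.}
We derive $D\land I_\ell\to I_{\ell+1}$ for $\ell<mT$. Put $t=\ell/m$ and call $\lambda$ \emph{active} if $u_\lambda>t$. Let $\mathrm{odd}_E$ be the condition of level $\ell+1$ over $\{E\}$ which says that the last digit is $1$. We distinguish boundedly many possibilities, according to the disjunct $z$ of $I_\ell$ and the truth values $d\in\{0,1\}^\Ev$ of the formulas $\fm{\mathrm{odd}_E}$.

Choose a node $g$ with record $z$, and let $z'$ be the record of its child $g'=g+\delta_{\ell+1}d$. For inactive $\lambda$, the condition $\lambda=z'_\lambda$ is the same as before. For active $\lambda$, it holds at every node of level $\ell+1$ that satisfies the old condition and has last digits $d$. So Theorem~\ref{thm:tree} yields $\fm{\lambda=z'_\lambda}$.

If $g'$ satisfies the rounded form of $\Sigma_t$, then by Theorem~\ref{thm:hoffman} it is within $O(\delta_{\ell+1})$ of a solution of $\Sigma_t$. By \eqref{eq:hull} all active gauges vanish at that solution. Hence $z'\in Z_{\ell+1}$ by the choice of $H$, and we obtain $I_{\ell+1}$.

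Otherwise $g'$ violates the rounded form of a live equation, or of a bound on an event with $\rho(E)>t$. This violation is determined by the value $z'_\lambda$ of the corresponding active gauge. So no admissible node satisfies the old condition for $\lambda$ and has last digits $d$, and Theorem~\ref{thm:tree} refutes this possibility.

\textbf{Counting.}
In these applications of Theorem~\ref{thm:tree} the assumptions on the last digits are part of $\psi$. For the gauge of an event $E$ we take $\mathcal X=\{E\}$ and use the old condition for that gauge as $\varphi_1$. There are $O(\ell+1)$ compatible nodes.

For the two gauges of a live equation $e=(E,F)$ we take $\mathcal X=\{E,F,E\cup F\}$. As the $\varphi_i$ we use the old conditions for these two gauges and for the gauges of $E$ and $F$. At a compatible node of level $j\leq\ell+1$, the coordinates $E$ and $F$ lie in a fixed square of side $O(\delta_{\min(j,ma_e)})$ and within $O(\delta_{\min(j,mb_e)})$ of a fixed line. Admissibility leaves at most two values for the coordinate $E\cup F$. So the number of nodes to be counted at level $j$ is $O(n_e(j))$, where
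\[
n_e(j)=2^{(j-ma_e)_++(j-mb_e)_+}.
\]
The function $n_e$ equals $1$ up to level $ma_e$ and at least doubles at each later level. If $t_e<\infty$, then $n_e(mt_e)=2^m$ by \eqref{eq:fuse}. Summing over $j\leq\ell+1$ and then over $\ell<m\min(t_e,T)$ gives $O(m^2+2^m)$. Therefore $D\to I_{mT}$ has cost $O(2^m)$.

Finally, $\rho([B])=T$ and $c_{[B]}=s$. So each disjunct of $I_{mT}$ has a conjunct $\fm{\{g\}}$, where $g\geq s-H\delta_{mT}$ is a node of level $mT$ over $\{[B]\}$. Following the branch to $g$, we derive $\fm{\{g\}}\to\mathrm{cell}(g)$ at cost $O(m)$. Take the least permitted $m$ with $H\delta_{mT}\leq 1/k$. Then $P_{\geq s-1/k}B$ follows, and $2^m=O(k^{1/T})$.
\end{proof}

\section{Realizing Every Rate}

Our examples come from graphs. Let $\mathcal H$ be a family of subsets of a finite set $V$, and join two vertices if they lie in a common member of $\mathcal H$. Let $B_v$ be the conjunction of $p_v$ and of $\lnot p_u$ for all neighbours $u$ of $v$. For a clique $K$ put $B_K=\bigvee_{v\in K}B_v$. The possible values of $\{v\mid B_v\text{ is true}\}$ are exactly the independent sets. Let $\mu$ be the uniform distribution on the independent sets. We identify a clique $K$, and in particular a vertex, with the event that the independent set meets $K$. For a chosen vertex $z$ put
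\[
A=\bigwedge_{v\in V}P_{\geq 0}B_v\land\bigwedge_{K\in\mathcal H}P_{=\mu(K)}B_K,\qquad B=B_z,\qquad s=\mu(z).
\]
Then $\Omega$ can be identified with the set of independent sets. There is one case $D$, and $\mu\in S_0$.

We also identify events with their indicator functions. A function on $\Omega$ is \emph{affine} if it has the form $\alpha+\sum_v\alpha_vv$. Its coefficients are unique. Evaluation at the independent sets of size at most $2$ shows that the affine events are exactly the cliques, including the empty one, and their complements. Hence three affine events that partition $\Omega$ are, in some order,
\begin{equation}\label{eq:partition}
K,\quad K',\quad \Omega\setminus(K\cup K'),\qquad\text{where $K\cup K'$ is a clique and $K\cap K'=\emptyset$.}
\end{equation}

Let $L$ be the linear span of $1$ and $\mathcal H$. In our examples $z\in L$, so $A\to P_{\geq s}B$ is valid. Call $h\in\Real^\Ev$ a \emph{direction at time $t$} if $\mu-\epsilon h\in S_t$ for small $\epsilon>0$. Every linear functional on $\Real^\Omega$ that vanishes on $L$ gives a direction at time $0$. In particular, all rigid events lie in $L$.

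\begin{theorem}\label{thm:log}
There are $\mathcal H$ and $z$ such that $D$ has a signing and $T(D)=\infty$.
\end{theorem}

\begin{proof}
Take $V=\{1,\dots,5\}$, $\mathcal H=\{123,24,34,45,15\}$ and $z=5$. The five sums over the members of $\mathcal H$ determine the values of all the vertices. So, as long as the equations among affine events are alive, all affine events are constant and none of these equations burns. Hence the rigid events are exactly the affine ones, and $T(D)=\infty$.

Give the sign $1$ to the cliques $1,4,12,13$, the sign $-1$ to the cliques $2,3,5,23,234$, and the sign $0$ to $\emptyset$ and the members of $\mathcal H$. These are all the cliques. Give complements the opposite sign. A splitting of a clique into two non-empty parts has parts of opposite non-zero signs, except for $2+3$, $24+3$ and $34+2$. In these three the parts have signs $-1,-1$ or $0,-1$, and the union has sign $-1$. By \eqref{eq:partition} we have a signing.
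\end{proof}

For finite $T$ the difficulty is that the procedure uses the equations between \emph{all} events. We must show that the unintended ones do not delay it.

\begin{theorem}\label{thm:realize}
For every fusible $T>0$ there are $\mathcal H$ and $z$ such that $D$ has a signing and $T(D)=T$.
\end{theorem}

\begin{proof}
\textbf{The Graph.}
Put $R=65$ and $M=R^2$. From an expression for $T$ we obtain a finite tree whose nodes $n$ carry fusible numbers $T_n$. The root carries $T$ and the leaves carry $0$. An inner node has a \emph{first child} with some number $a$ and $M$ further children with some number $b$, where $a\leq b<a+1$ and $T_n=(a+b+1)/2$. Positive fusible numbers are at least $1/2$, so $T_n<1$ iff $a=0$.

Arrange $1,\dots,M$ in a square, with $i=pR+q+1$ in row $p$ and column $q$ for $0\leq p,q<R$. Put $i^*=M+qR+p+1$. Since $R$ is odd, $i$ and $i^*$ have opposite parity.

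Every node $n$ gets a vertex $z_n$, and $z$ is the vertex of the root. Every inner node $n$ also gets new vertices $\theta_1,\dots,\theta_{2M+1}$. Write $\theta_0$ for the vertex $z_c$ of its first child, write $y_1,\dots,y_M$ for those of its other children, and put $y_{i^*}=y_i$. The node contributes to $\mathcal H$ the sets
\begin{gather*}
\Delta_j=\{\theta_{j-1},y_j,\theta_j\}\quad(1\leq j\leq 2M),\\
\Delta_{2M+1}=\{\theta_{2M},\theta_{2M+1}\},\qquad \Delta_{2M+2}=\{\theta_{2M+1},\theta_0,z_n\}.
\end{gather*}
All degrees in the graph are at most $6$. The sums over these sets satisfy
\begin{equation}\label{eq:telescope}
\sum_{j=1}^{2M+2}(-1)^j\Delta_j=z_n,
\end{equation}
so $z_n\in L$ for every inner node $n$.

\textbf{No Early Release.}
We show by induction that $\rho(z_n)\geq T_n$. For an inner node $n$, consider the equations $(K,K')$ with $K,K'$ contained in the same clique $\Delta_j$, and the equations $(\Delta_j,\Omega\setminus\Delta_j)$. While all of them are alive, $\sum_{v\in\Delta_j}x_v=\mu(\Delta_j)$ for every $j$. Then $x_{z_n}$ is constant by \eqref{eq:telescope}, and every variable in these equations is an affine function of $x_{\theta_0},x_{y_1},\dots,x_{y_M}$. By induction, their speeds are $0$ before time $a$ and at most $1$ before time $b$. So none of them burns out before $T_n$. In particular $T(D)\geq T$.

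\textbf{Weights.}
A \emph{weight} $w\colon V\to\Real$ acts on affine functions by $w(\alpha+\sum\alpha_vv)=\sum\alpha_vw(v)$. For each node $n$ define a weight $u_n$ with $u_n(z_n)=1$. Its only other non-zero values are on the vertices $\theta_j$ of the parent of $n$, if there is one. They are
\[
u_n(\theta_j)=
\begin{cases}
(-1)^j & \text{for } 1\leq j\leq 2M+1,\text{ if } z_n=\theta_0,\\
-(-1)^{j-i} & \text{for } i\leq j<i^*,\text{ if } z_n=y_i \text{ with } i\leq M.
\end{cases}
\]
If $n$ is a leaf, then $u_n$ vanishes on $L$. If $n$ is an inner node and $1\leq i\leq M$, let $w_{n,i}$ be $u_n$ with the additional values $(-1)^j$ on the vertices $\theta_j$, $j\geq i$, of $n$ itself. This weight vanishes on all members of $\mathcal H$ except the set $\Delta_i$ of $n$, where its value is $(-1)^i$.

By induction from the leaves we construct, for each inner node $n$, a vector $h_n\in\Real^\Ev$ with the following properties.
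\begin{enumerate}[label=(\alph*)]
\item It vanishes on $\emptyset$, $\Omega$, the members of $\mathcal H$ and their complements.
\item It agrees with $u_n$ on $z$. If $n$ has a parent, it also agrees with $u_n$ on those subcliques of the parent's $\Delta_1$ that lie in $L$, and on their complements.
\item It satisfies every equation $e$ with $t_e>T_n$.
\end{enumerate}
Since $u_n(z)\geq 0$, such a vector is a direction at time $T_n$. At the root $h_n(z)=1$, so $T(D)\leq T$. Then $z$ is not rigid, so $\sigma=0$ is a signing and the proof is complete.

The \emph{rank} of $e=(E,F)$ is the dimension of the span of $E$ and $F$ modulo $L$. The initial speed of $e$ is at least its rank. So $t_e\leq 1/2$ for rank $2$, and $t_e\leq 1$ for rank $1$.

\textbf{Nodes with $T_n\geq 1$.}
Only equations of rank $0$ matter for (c). For a clique $K$ put $h_n(K)=w_{n,1}(K)+1$ if $K\subseteq\Delta_1$ and $K$ has at least two vertices, and $h_n(K)=w_{n,1}(K)$ otherwise. Give complements of cliques the opposite value, and all other events the value $0$. Then (a) and (b) hold.

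No vertex outside $\Delta_1$ has two neighbours in $\Delta_1$. So $h_n$ violates an equation $e$ of rank $0$ only if, in its partition \eqref{eq:partition}, $K$ and $K'$ are single vertices of $\Delta_1$. All children of $n$ are inner nodes, so the vertices $\theta_0,y_1,\theta_1$ of $\Delta_1$ lie in $L$. On these vertices, the directions of the children belonging to $\theta_0$ and $y_1$ take the values $(1,0,-1)$ and $(0,1,-1)$. These vectors stay independent on any two coordinates. By (b) for the children, $a_e\leq a$ and $b_e\leq b$. Hence $t_e\leq T_n$.

\textbf{Nodes with $T_n<1$.}
Now the first child is a leaf, and every proper descendant $c$ has $T_c\leq 2T_n-1$. We define $h_n$ by a vote among the weights $w_{n,i}$. Call $\psi\in L$ \emph{$n$-stable} if $w_{n,i}(\psi)$ takes one value $\val_n(\psi)$ for more than $2M/3$ indices $i$. A linear relation between three $n$-stable functions also holds between their values, because three such majorities intersect. If $\alpha_j$ is the coefficient of $\theta_j$ in $\psi$, then
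\[
w_{n,i}(\psi)=u_n(\psi)+\beta(i),\qquad\text{where }\beta(i)=\sum_{j=i}^{2M+1}(-1)^j\alpha_j .
\]

Every event in $L$ is $n$-stable. It suffices to check this for a clique $K\in L$. The vertices $\theta_0,\dots,\theta_{2M+1}$ induce a cycle, and the weight of the first child vanishes on $K$. So $K$ contains either none of them or two neighbouring ones, and $\beta$ is constant on $1,\dots,M$ with at most one exception.

Call $\psi\in L$ \emph{small} if it takes at most four values. Then at most $21$ vertices have a non-zero coefficient in $\psi$. Otherwise four of them would be independent, and four non-zero numbers have at least five subset sums. Let $Q_n$ be the set of small $\psi$ that are $c$-stable with $\val_c(\psi)=0$ for every inner proper descendant $c$ of $n$.

We claim that every $\psi\in Q_n$ is $n$-stable. Let $c$ be the child with $z_c=y_i$. For all but at most $21$ indices $i\leq M$, the coefficients of $\psi$ vanish on all the vertices belonging to the subtree of $c$. For these $i$ we have $u_c(\psi)=\pm(\beta(i)-\beta(i^*))$. We also have $u_c(\psi)=0$, because either $c$ is a leaf or $u_c(\psi)=\val_c(\psi)$. So $\beta(i)=\beta(i^*)$ with at most $21$ exceptions. Moreover, $\beta$ changes its value at most $21$ times along $1,\dots,2M$. Thus $\beta(i)$ is constant on all but at most $21$ rows of the square, and $\beta(i^*)$ is constant on all but at most $21$ columns. As $R>42$, there is a column on which $\beta(i)$ is constant. So all the constant rows have the same value, and there are at least $44>2R/3$ of them. This proves the claim.

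It follows that a small linear combination $\psi$ of two members of $Q_n$ is again in $Q_n$. Indeed, go through the inner proper descendants $c$ from the leaves upwards. At each of them $\psi\in Q_c$, so $\psi$ is $c$-stable by the claim, and $\val_c(\psi)=0$ by linearity.

For events $E,F\notin L$ write $F\approx E$ if $F-\lambda E\in Q_n$ for some $\lambda\in\Real$. Such a $\lambda$ is unique and non-zero. A linear combination of two events takes at most four values, so by the previous paragraph $\approx$ is an equivalence relation. Choose a representative in each class and put
\[
h_n(F)=
\begin{cases}
\val_n(F) & \text{if } F\in L,\\
\val_n(F-\lambda E) & \text{if } F\notin L,\ E \text{ represents its class and } F-\lambda E\in Q_n.
\end{cases}
\]
Properties (a) and (b) follow from those of the weights. By linearity of $\val_n$, for all events $E\notin L$ and $F$,
\begin{equation}\label{eq:vote}
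F-\lambda E\in Q_n\quad\Longrightarrow\quad h_n(F)-\lambda h_n(E)=\val_n(F-\lambda E).
\end{equation}

It remains to check (c). Equations of rank $0$ hold by linearity, and equations of rank $2$ have burnt out by time $1/2\leq T_n$. Let $e=(E,F)$ have rank $1$. By symmetry we may assume that $E\notin L$ and $\psi=F-\lambda E\in L$. This function is small. If $\psi\in Q_n$, apply \eqref{eq:vote} to $F$ and to $E\cup F=(1+\lambda)E+\psi$. This shows that $h_n$ satisfies $e$.

If $\psi\notin Q_n$, take a lowest inner descendant $c$ at which the defining requirement fails. Then $\psi\in Q_c$ and $\val_c(\psi)\neq 0$. By \eqref{eq:vote} for $c$, we have $h_c(F)\neq\lambda h_c(E)$. On the other hand, some direction at time $0$ has the values $(1,\lambda)$ on $(E,F)$. So $a_e=0$ and $b_e\leq T_c\leq 2T_n-1$, which gives $t_e\leq T_n$.
\end{proof}

\section{The Classification}

\begin{theorem}\label{thm:main}
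Let $A,B$ be $\PPJ$-formulas, let $s\in(0,1]$ be rational, and put $f(k)=\cost(A\to P_{\geq s-1/k}B)$. Exactly one of the following holds.
\begin{enumerate}[label=(\arabic*)]
\item $f(k)=O(1)$. This happens iff $A\to P_{\geq s}B$ is derivable without $\ax{ST}$.
\item $f(k)=\Theta(\log k)$.
\item $f(k)=\Theta(k^{1/T})$ for a positive fusible number $T$.
\item $f(k)=\infty$ for all large $k$.
\end{enumerate}
Alternative (2) occurs, and (3) occurs for every positive fusible $T$, with $A\to P_{\geq s}B$ a valid formula that has no justification terms and no nested probabilistic operators.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:basic}(1) and propositional reasoning,
\[
f(k)\leq\sum_D\cost(D\to P_{\geq s-1/k}B)+O(1),
\]
where $D$ ranges over the consistent cases. There are no consistent cases iff $A\to P_{\geq s}B$ is derivable, and then $f$ is bounded. Otherwise Theorem~\ref{thm:signing} applies to each of them. Let $T$ be the least of their values $T(D)$. By Theorems~\ref{thm:fusible}, \ref{thm:lower} and~\ref{thm:upper}, we have (4) if $T=0$, (3) if $0<T<\infty$, and (2) if $T=\infty$. For the last statement, apply Theorems~\ref{thm:lower} and~\ref{thm:upper} to the examples of Theorems~\ref{thm:log} and~\ref{thm:realize}.
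\end{proof}

The lower bounds count distinct probabilistic axioms, while the upper bounds count all the nodes of a tree. So the rates are the same if derivations are sequences in which lines may be reused.

By (1), if a single term records derivations of all the premises of $\ax{ST}$, then the conclusion has a finite derivation. A term operator that internalizes $\ax{ST}$ for premises with a common justification would therefore be superfluous in every such instance.

Finally, the fusible numbers are well ordered with order type $\varepsilon_0$~\cite[Theorem 1.1]{enx}. Those below $1$ are the numbers $1-2^{-n}$, and the next two are $1$ and $9/8$~\cite{enx}. So the exponents in (3), in decreasing order, form a sequence of length $\varepsilon_0$ that begins
\[
2,\ \ \tfrac43,\ \ \tfrac87,\ \ \tfrac{16}{15},\ \ \dots,\ \ 1,\ \ \tfrac89,\ \ \dots
\]
For example, premises that can be derived in $o(k^2)$ steps can be derived in $O(k^{4/3})$ steps, and premises that can be derived in $o(k)$ steps can be derived in $O(k^{8/9})$ steps.

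\end{document}
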